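# Saturation Probabilities of Continuous-Time Sigmoidal Networks with Arbitrary Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Few biological networks are fully connected. Beer and Daniels calculated, by numerical integration, the probability that a fully connected continuous-time sigmoidal network (CTSN) with uniformly sampled parameters has exactly $M$ unsaturated elements. They left open how it depends on the architecture. This paper gives an exact expression, free of integrals, for every architecture. Evaluating it is #P-hard in general, but it reduces to explicit determinants when the bias range contains all saturation boundaries. We then fix the weight ranges and let the bias range grow, assuming that the bias and coupling ranges are symmetric about 0 and that in-degrees are at most proportional to the bias range. In this limit one piecewise-linear equation gives the fraction of unsaturated elements, up to an arbitrarily small relative change in the bias range, uniformly over architectures and network sizes. In particular, all such architectures with a common in-degree have the same sharp saturation threshold.

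## 1. Introduction

A gene is regulated by only some of the other genes, and a nerve cell receives synapses from only some of the other cells. These interactions are also bounded, so an element that is driven hard enough stops responding. Wiring and saturation together determine how many degrees of freedom a network can use. Continuous-time sigmoidal networks (CTSNs) are a simple model in which to study both. They obey

$$\tau_i\dot y_i=-y_i+\sum_{j=1}^N w_{ij}\,\sigma(y_j+\theta_j),\qquad \sigma(x)=\frac1{1+e^{-x}} \tag{1.1}$$

with time constants $\tau_i$, biases $\theta_i$, self-weights $w_{ii}$ and coupling weights $w_{ij}$, $j\ne i$.

Beer [1] divided the parameter space of Equation (1.1) into regions $\tilde{\mathcal R}^N_M$ in which exactly $M$ elements escape saturation. Beer and Daniels [2] reduced the probability of $\tilde{\mathcal R}^N_M$ in a fully connected network to $(N-M+1)(N-M+2)$ one-dimensional integrals, which they evaluated numerically. They also gave a closed-form approximation, without an error bound. They singled out an architecture-dependent expression as a goal for future work, and we know of no later solution.

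Related questions have been studied for cascades with two states per node. These include frozen nodes in Boolean networks [3, 4] and the linear threshold model [5, 6]. Laurence et al. [7] gave an exact recursion for binary cascades on an arbitrary graph, and explicit formulas are known for uniform random mappings and complete graphs [8–10]. Limit theorems are available for random graphs [11, 12] and, under an additional condition, for locally convergent graph sequences [13]. Our exact calculations adapt several of these ideas to three statuses and weights of both signs, as indicated below.

In this paper, we first extend the result of [2] to every architecture and remove all of its integrals (Theorem 1). We then derive determinant formulas for wide bias ranges and show that exact evaluation is #P-hard (Theorem 2). The main work goes into a limit law for symmetric ranges and in-degrees at most proportional to the bias range (Theorem 3). The architecture in this law may be any directed graph obeying the degree bound. It need not be random, dense, tree-like or convergent. Finally, we use these results to locate the transition between saturated and active networks.

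## 2. Preliminaries

An *architecture* is an $N\times N$ matrix $G$ of zeros and ones with zero diagonal. We call $j$ an *input* of $i$ when $G_{ij}=1$, and set the coupling weight $w_{ij}$ to 0 otherwise. Let $d_i(B)$ be the number of inputs of $i$ in a set $B$, let $d_i$ be the in-degree, and let $d=\max_i d_i$.

As in [2], the biases, the remaining coupling weights and the $N$ self-weights are independent and uniform on nondegenerate ranges $[\theta_{\min},\theta_{\max}]$, $[w_{\min},w_{\max}]$ and $[w^{\rm self}_{\min},w^{\rm self}_{\max}]$, with $w_{\min}\le0\le w_{\max}$.

We use the extended saturation boundaries of [1, 2]. For $w<4$ they are $\tilde I_L(w)=-2$ and $\tilde I_R(w)=2-w$. For $w\ge4$ they are

$$\tilde I_L(w),\ \tilde I_R(w)=\pm2\ln\frac{\sqrt w+\sqrt{w-4}}2-\frac{w\pm\sqrt{w(w-4)}}2 .\tag{2.1}$$

Both are nonincreasing, and $\tilde I_L<\tilde I_R$ except at $w=4$.

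A *pattern* $s$ assigns to each element a status ON, OFF or ACTIVE. Write $\mathrm{Act}(s)$ for its ACTIVE elements and $\mathrm{Sat}(s)$ for the others, which are *saturated*. Define

$$\begin{aligned}l_i(s)&=\tilde I_L(w_{ii})-\sum_{j\ \rm ON}w_{ij}-\sum_{j\ \rm ACTIVE}\max(w_{ij},0),\\ u_i(s)&=\tilde I_R(w_{ii})-\sum_{j\ \rm ON}w_{ij}-\sum_{j\ \rm ACTIVE}\min(w_{ij},0),\end{aligned}\tag{2.2}$$

where the sums run over the inputs of $i$. The updated status $\Phi_i(s)$ is OFF if $\theta_i<l_i(s)$, ON if $\theta_i>u_i(s)$, and ACTIVE otherwise.

Write $s\preceq s'$ if $s'$ agrees with $s$ on $\mathrm{Sat}(s)$. Saturating an input can only raise $l_i$ and lower $u_i$. The rule is therefore *monotone*: $s\preceq s'$ implies $\Phi(s)\preceq\Phi(s')$. Starting from the all-ACTIVE pattern $s^0$, the iterates $s^{r+1}=\Phi(s^r)$ increase to the least fixed point $s^*$. We put

$$\mathcal A=\mathrm{Act}(s^*),\qquad P_G(\tilde{\mathcal R}^N_M)=P(|\mathcal A|=M).$$

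For a fully connected network this is the probability calculated in [2]. There, the region of $s$ is its bounding box $\{\Phi(s)=s\}$ with the regions of the patterns below $s$ removed, which is the event $s^*=s$. All our results concern this notion of saturation.

## 3. Overall Approach

Suppose that $i$ has $U$ ON inputs and $A$ ACTIVE inputs in $s$. Following [2], put ${}_R\chi^{U,A}=P(\theta_i\le u_i(s))$ and ${}_L\chi^{U,A}=P(\theta_i\le l_i(s))$. The three values of $\Phi_i(s)$ then have probabilities

$$q_i^{\rm ON}(s)=1-{}_R\chi^{U,A},\qquad q_i^{\rm OFF}(s)={}_L\chi^{U,A},\qquad p_i(s)={}_R\chi^{U,A}-{}_L\chi^{U,A}.\tag{3.1}$$

Sections 4 and 5 calculate the $\chi$s and assemble them into $P_G(\tilde{\mathcal R}^N_M)$. The later sections use only the two positive numbers

$$\eta=\frac{\mathbb E[\tilde I_R(w_{ii})-\tilde I_L(w_{ii})]}{\theta_{\max}-\theta_{\min}},\qquad \kappa=\frac{w_{\min}^2+w_{\max}^2}{2(w_{\max}-w_{\min})(\theta_{\max}-\theta_{\min})}.$$

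Here $\kappa$ is the mean magnitude of a coupling weight as a fraction of the bias range. The ratio $\delta=\eta/\kappa$ does not depend on that range. The ON inputs cancel from $u_i-l_i$, while each ACTIVE input contributes $|w_{ij}|$. Hence

$$p_i(s)\le\eta+\kappa A,\tag{3.2}$$

with equality if $[l_i,u_i]$ always lies inside the bias range.

To exploit such bounds, let $t_1,\dots,t_N$ be independent and uniform on $[0,1]$. For a nondecreasing function $h$, let $\mathrm{core}(h)$ be the largest set $B$ such that

$$t_i\le h(d_i(B))\quad\text{for all }i\in B.$$

It exists because this property is preserved by unions. The following comparison extends to three statuses a representation used for binary cascades in [4, 5].

**Lemma 1.** *Consider any monotone rule whose components $\Phi_1,\dots,\Phi_N$ are independent. Let $h^-$ and $h^+$ be nondecreasing, and suppose that $h^-(k)\le p_i(s)\le h^+(k)$ whenever $i$ has $k$ ACTIVE inputs in $s$. Then $\mathcal A$ can be coupled with $t_1,\dots,t_N$ so that*

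$$\mathrm{core}(h^-)\subseteq\mathcal A\subseteq\mathrm{core}(h^+).$$

*Proof.* The probability that the iteration follows a given sequence $s^0\preceq\dots\preceq s^n$ is a product over elements. By monotonicity, an element first saturated in $s^{r+1}$, with status $X$, contributes $q_i^X(s^r)-q_i^X(s^{r-1})$. An element ACTIVE in $s^n$ contributes $p_i(s^{n-1})$. We use the conventions $q_i^X(s^{-1})=0$ and $p_i(s^{-1})=1$.

Define a second process in which $i$ becomes saturated at step $r+1$ when $p_i(s^r)<t_i\le p_i(s^{r-1})$. Using fresh randomness, give it status $X$ with probability

$$\frac{q_i^X(s^r)-q_i^X(s^{r-1})}{p_i(s^{r-1})-p_i(s^r)}.$$

Every sequence has the same probability in both processes, so we may use the second. Its final ACTIVE elements satisfy $t_i\le p_i(s^*)\le h^+(d_i(\mathcal A))$, which gives the upper inclusion. If $\mathrm{core}(h^-)\subseteq\mathrm{Act}(s^r)$, then each member of this core has $t_i\le p_i(s^r)$ and remains ACTIVE. Induction gives the lower inclusion. ∎

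## 4. Calculating ${}_R\chi^{U,A}$ and ${}_L\chi^{U,A}$

Each $\chi$ is the distribution function of a sum of independent variables, evaluated at $\tilde I_R(w)$ or $\tilde I_L(w)$ and averaged over $w$. Let the formal monomial $X^cY^n$ stand for the function $(x-c)_+^n/n!$, where $x_+=\max(x,0)$ and the monomial 1 is the unit step. Adding an independent uniform variable on $[a,b]$ multiplies a distribution function by $(X^a-X^b)Y/(b-a)$, as one sees by integrating a monomial.

Put $\Delta=w_{\max}-w_{\min}$ and define finitely many coefficients by

$$\sum_{c,n}\gamma^R_{c,n}X^cY^n=\frac{(X^{\theta_{\min}}-X^{\theta_{\max}})Y}{\theta_{\max}-\theta_{\min}}\left[\frac{(X^{w_{\min}}-X^{w_{\max}})Y}{\Delta}\right]^U\left[\frac{(X^{w_{\min}}-1)Y+w_{\max}}{\Delta}\right]^A .$$

The last bracket represents $\min(w_{ij},0)$, including its atom at 0. Define $\gamma^L_{c,n}$ in the same way, with last numerator $(1-X^{w_{\max}})Y-w_{\min}$. Then

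$${}_R\chi^{U,A}=\frac1{w^{\rm self}_{\max}-w^{\rm self}_{\min}}\sum_{c,n}\frac{\gamma^R_{c,n}}{n!}\int_{w^{\rm self}_{\min}}^{w^{\rm self}_{\max}}\big(\tilde I_R(w)-c\big)_+^n\,dw,\tag{4.1}$$

and likewise for $L$. Only $n\ge1$ occurs.

We split these integrals at $w=4$. For $w\le4$, antiderivatives are

$$-\frac{(2-w-c)_+^{n+1}}{n+1}\quad(R),\qquad\qquad w\,(-2-c)_+^n\quad(L).\tag{4.2}$$

For $w\ge4$, substitute $w=2+2\cosh z$. Equation (2.1) becomes the single function $f(z)=z-1-e^z$, with $z\ge0$ giving $\tilde I_L$ and $z\le0$ giving $\tilde I_R$. The maximum of $f$ is $-2$, so the integrand vanishes if $c\ge-2$. Otherwise $f(z)>c$ exactly between

$$z_-=c+1-W_0(-e^{c+1})\quad\text{and}\quad z_+=c+1-W_{-1}(-e^{c+1}),$$

where $W_0$ and $W_{-1}$ are the real branches of the Lambert function, the inverse of $xe^x$. Writing $[\,\cdot\,]_{z_-}^{z_+}$ for clipping to this interval, an antiderivative on $w\ge4$ is

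$$Q\Big(\big[\pm\operatorname{arcosh}(w/2-1)\big]_{z_-}^{z_+}\Big),\tag{4.3}$$

with $+$ for $L$ and $-$ for $R$, where $Q'(z)=(f(z)-c)^n(e^z-e^{-z})$. The binomial theorem and integration by parts give

$$Q=\sum_{k=0}^n(-1)^k\binom nk\big(E_{n-k,k+1}-E_{n-k,k-1}\big),\tag{4.4}$$

$$E_{j,0}(z)=\frac{(z-1-c)^{j+1}}{j+1},\qquad E_{j,k}(z)=e^{kz}\sum_{r=0}^j\frac{(-1)^r\,j!\,(z-1-c)^{j-r}}{(j-r)!\,k^{r+1}}\quad(k\ne0).$$

## 5. Calculating $P_G(\tilde{\mathcal R}^N_M)$

Call $s$ *reachable* if it can be built from $s^0$ by saturating one element at a time, each receiving the status that $\Phi$ assigns it in the current pattern. This event involves only the biases and incoming weights, including self-weights, of the elements of $\mathrm{Sat}(s)$. Let $S(s)$ be its probability.

Monotonicity has three consequences. The pattern $s^*$ is reachable, by taking the elements in the order in which the iteration saturates them. A reachable pattern lies below every fixed point, by induction along its construction. A reachable pattern whose ACTIVE elements remain ACTIVE under $\Phi$ is a fixed point.

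Thus $s^*$ is the unique reachable pattern whose ACTIVE elements remain ACTIVE. By independence,

$$P_G(\tilde{\mathcal R}^N_M)=\sum_{s:\ |\mathrm{Act}(s)|=M}S(s)\prod_{i\in\mathrm{Act}(s)}p_i(s).\tag{5.1}$$

We find $S$ by normalization, as Laurence et al. [7] do for binary cascades. Fix $s$ and modify the rule so that $\Phi_i$ is replaced by ACTIVE whenever it differs from $s_i$. The modified rule is monotone, and its least fixed point lies below $s$. A pattern below $s$ is reachable under one rule exactly when it is reachable under the other. Applying the preceding argument to the modified rule and summing over its outcomes gives $S(s^0)=1$ and

$$S(s)=1-\sum_{s'\prec s}S(s')\prod_{i\in\mathrm{Sat}(s)\setminus\mathrm{Sat}(s')}\big(1-q_i^{s_i}(s')\big).\tag{5.2}$$

We have proved the following.

**Theorem 1.** *For every architecture and all sampling ranges as in Section 2, $P_G(\tilde{\mathcal R}^N_M)$ is given exactly by Equations (5.1), (5.2), (3.1) and (4.1)–(4.4). It is a polynomial with integer coefficients in the $\chi^{U,A}$ with $U+A\le d$. Each of these is a finite expression in elementary functions and the Lambert function.*

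There are $5^N$ pairs $s'\preceq s$. However, $S$ is invariant under the symmetry group of $G$, so one pattern per orbit suffices. Suppose, for example, that the elements form $k$ populations and that $G_{ij}$, $i\ne j$, depends only on the populations of $i$ and $j$. Then $S$ depends only on the ON and OFF counts in each population. Collecting equal terms with binomial coefficients leaves at most $(N+1)^{4k}$ terms in all. The setting of [2] has $k=1$.

## 6. Closed Forms for Wide Bias Ranges

Call the bias range *wide* if

$$\theta_{\min}\le\tilde I_L(w^{\rm self}_{\max})-d\,w_{\max}\quad\text{and}\quad\theta_{\max}\ge\tilde I_R(w^{\rm self}_{\min})-d\,w_{\min}.$$

This condition involves the largest in-degree but not $N$. It makes (3.2) an equality, so that $\eta+\kappa d\le1$. By Lemma 1, $\mathcal A$ then has the law of $\mathrm{core}(h_0)$, where

$$h_0(k)=\eta+\kappa k .$$

### 6.1 A Determinant Formula

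Assume $\eta+\kappa d\le1$. We use the live-edge construction of Kempe, Kleinberg and Tardos [5]. Each element $i$ independently points to itself with probability $\eta$, to each input with probability $\kappa$, or to an external sink with probability $1-\eta-\kappa d_i$. Declare it ACTIVE if it points to itself or to an ACTIVE input, and OFF otherwise.

By Lemma 1, the final ACTIVE set of this rule has the law of $\mathrm{core}(h_0)$. That set equals $B$ exactly when every element of $B$ points into $B$ and the remaining pointers form a tree directed toward the sink.

By the directed matrix-tree theorem [14], the total weight of such trees is a determinant indexed by the non-sink vertices. Its off-diagonal entries are minus the arc weights. Its diagonal entries are the total weights of the permitted outgoing arcs, loops excluded. Here that total is $1-\eta-\kappa d_i(B)$. Therefore

$$P(\mathrm{core}(h_0)=B)=\prod_{i\in B}\big(\eta+\kappa d_i(B)\big)\ \det\Big[\big(1-\eta-\kappa d_i(B)\big)1_{i=j}-\kappa G_{ij}\Big]_{i,j\notin B}.\tag{6.1}$$

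### 6.2 A Bound for Other Bias Ranges

Now assume only that $\eta+\kappa\rho(G)<1$, where $\rho$ is the spectral radius. The matrix $T=(1-\eta)I-\kappa G$ then has a nonnegative inverse and a positive determinant. Let $\Omega\subseteq[0,1]^N$ be the set of vectors $t$ for which $\mathrm{core}(h_0)$ is empty. By (3.2) and Lemma 1, $P_G(\tilde{\mathcal R}^N_0)\ge\mathrm{vol}\,\Omega$. We bound this volume by a lattice argument from the theory of sandpiles [15, 16].

Given $y\in\mathbb R^N$, consider the integer vectors $z$ with $y+Tz\le\mathbf 1$. There are some, since the real solutions form a translated cone with nonempty interior. All satisfy $z\le T^{-1}(\mathbf 1-y)$. Choose one with the largest coordinate sum and put $t=y+Tz$.

For every nonempty $B$, some coordinate $i$ of $t+T\mathbf 1_B$ exceeds 1. This forces $i\in B$ and $t_i>\eta+\kappa d_i(B)$. Taking singletons shows that $t\in[0,1]^N$, and taking all $B$ shows that $t\in\Omega$. Hence the translates of $\Omega$ by the lattice $T\mathbb Z^N$ cover $\mathbb R^N$, and $\mathrm{vol}\,\Omega\ge\det T$.

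### 6.3 The Cost of Exact Evaluation

We adapt the interpolation argument of Chen, Yuan and Zhang [6]. In the pointer model, an element is saturated when its pointers follow a self-avoiding path $i_0,\dots,i_k$ and then enter the sink. For a wide bias range it follows that

$$N-\mathbb E|\mathcal A|=\sum_{k=0}^{N-1}\ \sum_{i_0,\dots,i_k}\kappa^k\,(1-\delta\kappa-\kappa d_{i_k}).$$

Take the coupling range $[-1,1]$. The self-weight ranges $[0,4]$ and $[0,2]$ give $\delta=4$ and $\delta=6$. The two resulting means differ by $2\sum_k n_k\kappa^{k+1}$, where $n_k$ counts the self-avoiding paths with $k$ arcs.

The bias ranges $[-\Theta,\Theta]$ with $\Theta=N+2,\dots,2N+1$ are wide and give $N$ distinct rational values of $\kappa$. Interpolation therefore recovers $n_{N-1}$ in polynomial time. This is the number of directed Hamiltonian paths, whose computation is #P-complete [17].

### 6.4 Summary

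**Theorem 2.**

*(a) For every architecture and every wide bias range, $P(\mathcal A=B)$ equals the right side of (6.1). In particular,*

$$P_G(\tilde{\mathcal R}^N_0)=\det\big((1-\eta)I-\kappa G\big).$$

*(b) For any bias range with $\eta+\kappa\rho(G)<1$, this determinant is a lower bound for $P_G(\tilde{\mathcal R}^N_0)$.*

*(c) Computing the list $P_G(\tilde{\mathcal R}^N_M)$, $0\le M\le N$, exactly from $G$ and the ranges is #P-hard. This holds even for wide ranges with integer endpoints for which all these probabilities are rational.*

For wide ranges, the probability of complete saturation thus depends on the architecture only through its characteristic polynomial.

## 7. A Limit Law for Large Bias Ranges

Theorem 2(c) leads us to seek an approximation whose accuracy can be proved. Fix the self-weight range and a symmetric coupling range $[-w_{\max},w_{\max}]$, and take the bias range $[-\Theta,\Theta]$. Then $\kappa=w_{\max}/(4\Theta)$ and $\eta=\delta\kappa$ with $\delta$ fixed. The bias range is no longer assumed to be wide.

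If element $j$ is ACTIVE with probability $a_j$, then (3.2) suggests $a_i=\min\{1,\eta+\kappa\sum_jG_{ij}a_j\}$. The solution can change abruptly with $\Theta$, so we bracket it. For $\varepsilon>0$, define $a^\pm$ by

$$a_i^\pm=\min\Big\{1,\ e^{\pm\varepsilon}\Big(\eta+\kappa\sum_jG_{ij}a_j^\pm\Big)\Big\}.\tag{7.1}$$

This is the same equation with $\Theta$ replaced by $e^{\mp\varepsilon}\Theta$.

A solution exists by monotone iteration, and every solution is positive. To see that it is unique, suppose that two solutions have $r=\max_i a_i/a_i'>1$. At a maximizing index $a_i'<1$, so $a_i\le e^{\pm\varepsilon}(\eta+r\kappa(Ga')_i)<ra_i'$, a contradiction.

**Theorem 3.** *Fix the self-weight range, a symmetric coupling range, $\varepsilon>0$ and $\Lambda\ge1$. Let the bias range be $[-\Theta,\Theta]$ with $\Theta\to\infty$. Then, uniformly over all $N$, all architectures with $\kappa d\le\Lambda$ and all elements $i$,*

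$$a_i^--o(1)\le P(i\in\mathcal A)\le a_i^++o(1).$$

*With the same uniformity, the probabilities $P_G(\tilde{\mathcal R}^N_M)$ sum to $1-o(1)$ over those $M$ for which*

$$\frac1N\sum_ia_i^--\varepsilon\ \le\ \frac MN\ \le\ \frac1N\sum_ia_i^++\varepsilon .$$

*Proof.* Appendix A.1 shows that Lemma 1 applies with $h^+=h_0$ and $h^-=c\min(1,h_0)$, where $c=1-O(\sqrt\kappa)$. In the resulting coupling, Appendices A.2–A.4 establish the uniform estimates

$$P(i\in\mathcal A,\ t_i>a_i^+)=o(1),\qquad P(i\notin\mathcal A,\ t_i\le a_i^-)=o(1).\tag{7.2}$$

These give the first assertion. They also place $|\mathcal A|$ between the two sums $\sum_i1[t_i\le a_i^\pm]$, apart from nonnegative errors of mean $o(N)$. After division by $N$, each sum has variance at most $\max_ia_i^\pm/N\le e^\varepsilon(\eta+\kappa)$. The Markov and Chebyshev inequalities give the second assertion. ∎

The lower bound is the difficult half. The source $\eta$ is only of the order of a single connection, yet an architecture can amplify it along paths of unbounded length. In a layered network, activity starts from elements that are ACTIVE through their self-weights alone. In a small recurrent network there may be no such element, and feedback must sustain the activity. Lemma 2 in the Appendix treats all mixtures of these mechanisms at once.

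## 8. The Form of $P_G(\tilde{\mathcal R}^N_M)$

We keep the symmetric ranges of Section 7, with the weight ranges fixed.

*Equal in-degrees.* Suppose that every element has $d$ inputs, that $d\to\infty$, and that $\kappa d\to\lambda\in(0,\infty)$. The solutions of (7.1) are constant vectors. For small $\varepsilon$, they tend to 0 if $\lambda<1$ and eventually equal 1 if $\lambda>1$. By Theorem 3, $|\mathcal A|/N$ tends in probability to 0 in the first case and to 1 in the second. The transition therefore occurs at

$$\Theta_c=\frac{d\,w_{\max}}4,$$

whatever the wiring and however large $N$ is compared with $d$.

*Layered networks.* Suppose that each layer has $d$ elements, which receive input from the whole preceding layer and from nowhere else. Let $d\to\infty$ and $\kappa d\to\lambda\in(1,\infty)$. For small $\varepsilon$, the solution in layer $k$ is

$$\min\Big\{1,\ e^{\pm\varepsilon}\eta\sum_{j=0}^{k-1}(e^{\pm\varepsilon}\kappa d)^j\Big\}.$$

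Since $\eta$ has order $1/d$, an element at depth $k\sim b\ln d$ is ACTIVE with probability tending to 0 if $b<1/\ln\lambda$, and to 1 if $b>1/\ln\lambda$. The vanishing term $\eta$ therefore cannot be dropped from (7.1).

*Fully connected networks.* Put $x_M=\eta+(M-1)\kappa$. For $|B|=M<N$, the matrix in (6.1) is $(1-x_M)I-\kappa\mathbf 1\mathbf 1^{\mathsf T}$. For a wide bias range, symmetric or not, the whole calculation of [2] thus reduces to

$$P(\tilde{\mathcal R}^N_M)=\binom NM x_M^M\,(1-x_M)^{N-M-1}(1-x_N),\tag{8.1}$$

read as $x_N^N$ when $M=N$. Laws of this Abel type, and their limits, are familiar from random mappings [8, 9]. Appendix A.5 shows that the limits survive near the transition, where the bias range is not wide.

**Theorem 4.** *Consider fully connected networks with a fixed self-weight range, a fixed symmetric coupling range and bias range $[-\Theta_N,\Theta_N]$. Put $\lambda_N=Nw_{\max}/(4\Theta_N)$ and let $N\to\infty$.*

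*(a) If $\lambda_N\to\lambda\in(0,1)$, then for each fixed $M$, with $0^0=1$,*

$$P(\tilde{\mathcal R}^N_M)\to(1-\lambda)\,\frac{[\lambda(M+\delta-1)]^M}{M!}\,e^{-\lambda(M+\delta-1)}.$$

*(b) If $\sqrt N(1-\lambda_N)\to z\in(0,\infty)$, then $|\mathcal A|/N$ converges in law to $Z^2/(Z^2+z^2)$, where $Z$ is standard normal.*

*(c) If $\lambda_N\to\lambda\in(1,\infty)$, then $P(\tilde{\mathcal R}^N_N)\to1$.*

In case (b) the ACTIVE fraction remains random in the limit. Theorem 3 would therefore be false without the factors $e^{\pm\varepsilon}$ in (7.1).

## 9. Conclusions

The saturation probabilities of a CTSN can be written exactly, without integrals, for any architecture. For wide bias ranges, the wiring enters through determinants. For large symmetric bias ranges, fixed symmetric coupling ranges and in-degrees at most proportional to the bias range, it enters through the piecewise-linear equation (7.1).

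Several questions remain. Theorem 3 does not cover asymmetric ranges, or hubs whose in-degree is of larger order than $\Theta$. It also says little where $a^-$ and $a^+$ differ substantially. Theorem 4(b) describes part of this transition region for fully connected networks. It would be interesting to know how its width and shape depend on the architecture.

## Appendix

Sections A.1–A.4 use the hypotheses of Theorem 3. All estimates are uniform in $N$, $G$ and $i$, and $\Theta$ is taken sufficiently large. Put

$$K=\kappa G,\qquad m=\ln(1/\kappa),\qquad \beta=m^6\kappa,\qquad R=\lceil m^2\rceil,\qquad n=\lceil\sqrt m\,\rceil .$$

The row sums of $K$ are at most $\Lambda$. For fixed $b>0$, the quantity $e^{bn}$ eventually exceeds every power of $m$, but is $\kappa^{-o(1)}$. Operations on vectors are element-wise, and a scalar added to a vector is added to each coordinate.

We need two simple facts. First, for $x\in[0,1]^N$, the sum $\sum_jK_{ij}1[t_j\le x_j]$ has mean $y=(Kx)_i$ and variance at most $\kappa y$. Hence

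$$\mathbb E\Big|\sum_jK_{ij}1[t_j\le x_j]-y\Big|\le\sqrt{\kappa y}\le m^{-3}\max(y,\beta).\tag{A.1}$$

The second is a standard cavity identity. For $h\ge0$, let $B^F$ be $\mathrm{core}(h)$ computed after setting $t_j=0$ for all $j\in F$. If $i\notin F$, then $B^{F\cup\{i\}}$ contains $B^F$ and is independent of $t_i$. Moreover,

$$i\in B^F\iff t_i\le h\big(d_i(B^{F\cup\{i\}})\big).\tag{A.2}$$

The forward implication follows from the inclusion. Conversely, the inequality says that $B^{F\cup\{i\}}$ still has the defining property of the core when $t_i$ is restored.

### A.1 Derivation of the Single-Element Bound

Fix $i$ and $s$, and put $V=(u_i-l_i)/(2\Theta)$ and $C=(u_i+l_i)/2$. The fraction of $[-\Theta,\Theta]$ covered by $[l_i,u_i]$ is at least $\min(V,1)(1-|C|/\Theta)$.

Condition on the self-weight and on the magnitudes of the coupling weights. This determines $V$ and leaves the signs independent and symmetric. The conditional mean of $|C|$ is then at most $O(1)+w_{\max}\sqrt d$. Since $d\le\Lambda/\kappa$,

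$$p_i(s)\ge\big(1-O(\sqrt\kappa)\big)\,\mathbb E\min(V,1).$$

The variable $V$ is a sum of independent nonnegative terms of size $O(\kappa)$. Its mean is $y=\eta+\kappa A$, so its variance is $O(\kappa y)$. If $y\le1/2$, then $(V-1)_+\le(V-y)^2/2$, which gives $\mathbb E\min(V,1)\ge y-O(\kappa y)$. If $y>1/2$, then

$$\mathbb E\min(V,1)\ge\min(y,1)-\mathbb E|V-y|\ge\min(y,1)-O(\sqrt\kappa).$$

In both cases $p_i(s)\ge c\min(1,h_0(A))$ for a common $c=1-O(\sqrt\kappa)\le1$. The upper bound is (3.2).

### A.2 Derivation of the Upper Estimate

Take $h=h_0$, so that $\mathcal A\subseteq B^\emptyset$. Define $x^0=\mathbf 1$ and $x^{r+1}=\min(1,\beta+Kx^r)$. We claim that for $0\le r\le R$,

$$P(i\in B^F,\ t_i>x_i^r)\le r\,m^{-3}x_i^r\qquad\text{whenever }|F|\le R-r\text{ and }i\notin F.\tag{A.3}$$

This is trivial for $r=0$. At step $r+1$ it is also trivial unless $x_i^{r+1}=\beta+(Kx^r)_i<1$. In that case put $F'=F\cup\{i\}$ and $Y=\eta+\kappa d_i(B^{F'})$. By (A.2), the probability to be bounded is at most $\mathbb E(Y-x_i^{r+1})_+$. Since $\eta+\kappa|F'|\le\beta$,

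$$Y\le\beta+\sum_jK_{ij}1[t_j\le x_j^r]+\sum_{j\notin F'}K_{ij}1[j\in B^{F'},\ t_j>x_j^r].$$

Apply (A.1) to the first sum and the induction hypothesis to the second. This bounds $\mathbb E(Y-x_i^{r+1})_+$ by $(r+1)m^{-3}x_i^{r+1}$, proving (A.3).

It remains to compare $x^R$, which uses the enlarged source $\beta$, with $a^+$. Put $\gamma=m^{-1/2}$ and $z_i=(a_i^+)^{1-\gamma}$. We have $\beta\le\eta^{1-\gamma}$. If $a_i^+<1$, Hölder's inequality and (7.1) give

$$\beta+(Kz)_i\le(1+\Lambda)^\gamma\big(\eta+(Ka^+)_i\big)^{1-\gamma}=(1+\Lambda)^\gamma e^{-\varepsilon(1-\gamma)}z_i\le e^{-\varepsilon/2}z_i .$$

If $a_i^+=1$, then $z_i=1\ge x_i^r$ for all $r$. Since $z\ge\eta$, induction yields

$$x^r\le\big(1+e^{-\varepsilon r/2}/\eta\big)z.$$

Also $z\le a^++\gamma$, by the weighted arithmetic-geometric mean inequality. Thus $x^R\le a^++o(1)$. Since $Rm^{-3}\to0$, Equation (A.3) with $r=R$ and $F=\emptyset$ proves the first estimate in (7.2).

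### A.3 Derivation of the Initial Amplification

For the lower estimate, put $B=\mathrm{core}(c\min(1,h_0))\subseteq\mathcal A$ and $Y_i=\eta+\kappa d_i(B)$. We first show that the network achieves nearly the amplification predicted by $n$ linear steps.

**Lemma 2.** *Let $v=\eta\,e^{-\varepsilon n/4}K^n\mathbf 1$. Then $P(Y_i<v_i)=o(1)$.*

*Proof.* We may assume that $v_i>\eta$, so that $(K^n\mathbf 1)_i>1$.

*Step 1: comparison with percolation.* Independently, make each element a *seed* with probability $c\eta$, and open an arc from each element to each of its inputs with probability $c\kappa$. Declare an element ACTIVE if it is a seed or has an open arc to an ACTIVE element, and OFF otherwise. The final ACTIVE set $B'$ consists of the elements from which open arcs lead to a seed or to an open directed cycle.

By Lemma 1, $B'$ has the law of $\mathrm{core}(h)$, where $h(k)=1-(1-c\eta)(1-c\kappa)^k$. For $k\le d$ we have both $h(k)\le c\,h_0(k)$ and $h(k)\le1-e^{-\Lambda}+o(1)\le c$. Hence $\mathrm{core}(h)\subseteq B$, and it suffices to show that $P(\kappa d_i(B')<v_i)=o(1)$.

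Add a root $o$. Independently open an arc from $o$ to each input of $i$ with probability $b\kappa/v_i\le1/2$, where $b=\min(1,\delta)/2$. Let $D$ be the event that no open arc joins $o$ to $B'$. Conditioning on $B'$ and taking a union bound gives

$$P(D)\ge\tfrac12P(\kappa d_i(B')<v_i).$$

We will prove that $P(D)=o(1)$ by counting paths in two ways.

*Step 2: there are many long paths.* Let $Z$ count the open self-avoiding paths $o,j_1,\dots,j_n$. Among the walks $j_1,\dots,j_n$ counted by $(G^n\mathbf 1)_i$, at most $n^2d^{n-1}$ repeat a vertex. They contribute at most $n^2\kappa\Lambda^{n-1}=o(1)$ to $(K^n\mathbf 1)_i$. Since $c^n\to1$,

$$\mathbb EZ=(1+o(1))\frac b{v_i}(K^n\mathbf 1)_i=(b+o(1))\,\frac{e^{\varepsilon n/4}}\eta .\tag{A.4}$$

Condition on one such path $\pi$ being open. Any path sharing an arc with $\pi$ first meets $\pi\setminus\{o\}$ at some step $k$ and some vertex. There are at most $n^2$ choices for this pair.

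For each choice, the conditional probabilities of the possible initial segments sum to at most $\Lambda^{k-1}$. This is clear for $k=1$. For $k\ge2$, the first step contributes at most $d$, the next $k-2$ steps at most $\Lambda$ each, and the step into the specified vertex at most $\kappa$. Every later step contributes at most $1+\Lambda$, because at most one arc of $\pi$ leaves any vertex.

Paths with no common arc are independent. Therefore

$$\operatorname{Var}Z\le n^2(1+\Lambda)^n\,\mathbb EZ=o\big((\mathbb EZ)^2\big),$$

and $P(Z<\mathbb EZ/2)=o(1)$.

*Step 3: on $D$ there are few long paths.* Let $\mathcal C$ be the set of elements reachable from $o$ along open arcs, and put $L=\sqrt n/\eta$. On $D$, the set $\mathcal C$ contains no seed and no open cycle. Seeds are independent of arcs, so

$$P(D,\ |\mathcal C|>L)\le(1-c\eta)^L=o(1).$$

We expose $\mathcal C$ by depth-first search, a device used for random graphs in, for example, [18]. At the current vertex, test its untested arcs to undiscovered vertices in a fixed order, and move along the first open one. When none is left, declare the vertex finished and return to its parent.

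Condition on the whole search. It determines $\mathcal C$, a tree of open arcs, and a finishing order. Every other arc is either known to be closed or untested. Thus any $r$ specified non-tree arcs between elements are all open with conditional probability at most $\kappa^r$.

On $D$, every open arc $j\to j'$ in $\mathcal C$ has $j'$ finishing before $j$. Indeed, $j'$ has been discovered by the time $j$ finishes. If it were still unfinished, it would be an ancestor of $j$, and the arc would close a cycle. So on $D$, each path counted by $Z$ lists $j_1,\dots,j_n$ in decreasing finishing order.

Consider the decreasing sequences in which exactly $r$ consecutive pairs are not tree arcs. These pairs cut the sequence into $r+1$ tree segments. The sequence is determined by the positions of the cuts and the *unordered set* of last vertices of the segments. The finishing order sorts these vertices, and each segment is recovered by following parents. There are consequently at most $\binom{n-1}r\binom{|\mathcal C|}{r+1}$ such sequences. Hence

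$$\mathbb E\big[Z\,1[D,\ |\mathcal C|\le L]\big]\le L\sum_{r\ge0}\frac{(nL\kappa)^r}{(r!)^2}\le L\,e^{2\sqrt{nL\kappa}}=\frac{\sqrt n}\eta\,e^{2n^{3/4}/\sqrt\delta}.$$

By (A.4), this is $o(\mathbb EZ)$. Markov's inequality gives $P(D,\ |\mathcal C|\le L,\ Z\ge\mathbb EZ/2)=o(1)$. Together with Step 2 and the bound for $|\mathcal C|>L$, this proves that $P(D)=o(1)$. ∎

### A.4 Derivation of the Lower Estimate

Say that a deterministic vector $x\ge0$ has *deficit at most* $\zeta$ if $\mathbb E(x_i-Y_i)_+\le\zeta x_i$ for every $i$. This property is preserved by convex combinations. It is also preserved by decreasing coordinates while keeping them nonnegative, because $(1-Y_i/x_i)_+$ is nondecreasing in $x_i$. By Lemma 2, $v$ has deficit at most some $\zeta_0=o(1)$.

Suppose that $x\in[0,1]^N$ has deficit at most $\zeta$. Put $Y_j'=\eta+\kappa d_j(B^{\{j\}})$, which is at least $Y_j$ and independent of $t_j$. By (A.2),

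$$P(j\notin B,\ t_j\le cx_j)=c\,\mathbb E(x_j-Y_j')_+\le c\,\zeta x_j .\tag{A.5}$$

Moreover,

$$Y_i\ge\sum_jK_{ij}1[t_j\le cx_j]-\sum_jK_{ij}1[j\notin B,\ t_j\le cx_j].$$

Whenever $y=c(Kx)_i\ge\beta$, Equations (A.1) and (A.5) give $\mathbb E(y-Y_i)_+\le(\zeta+m^{-3})y$. Therefore $(cKx-\beta)_+$ has deficit at most $\zeta+m^{-3}$.

Choose $\nu$ with $(1-\nu)c=e^{-\varepsilon/2}$, so that $\nu\to1-e^{-\varepsilon/2}\in(0,1)$. Define a new sequence by

$$x^0=0,\qquad x^{r+1}=\min\big(1,\ (1-\nu)(cKx^r-\beta)_++\nu v\big).$$

By induction, $x^R$ has deficit at most $\zeta_0+Rm^{-3}=o(1)$.

To compare $x^R$ with $a^-$, put

$$H=e^{-\varepsilon/2}K,\qquad g=2\beta\sum_{k=0}^{n-1}H^k\mathbf 1.$$

Then $2\beta\le g\le2\beta n\Lambda^n=o(1)$ and $g+2\beta H^n\mathbf 1=2\beta+Hg$. In addition, $\nu v=\nu\eta e^{\varepsilon n/4}H^n\mathbf 1\ge2\beta H^n\mathbf 1$. The vectors $y^r=x^r+g$ therefore satisfy

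$$y^{r+1}\ge\min\big(1,\ Hx^r-\beta+2\beta H^n\mathbf 1+g\big)=\min(1,\ \beta+Hy^r).$$

We claim that $y^r\ge\alpha_ra^-$, where $\alpha_r=\min(1,\beta e^{\varepsilon r/2})$. This holds for $r=0$. If it holds for $r$, then $\beta\ge\eta$ and (7.1) give

$$\beta+Hy^r\ge\alpha_re^{-\varepsilon/2}(\eta+Ka^-)\ge\alpha_re^{\varepsilon/2}a^-,$$

which proves it for $r+1$.

Since $\alpha_R=1$, we obtain $x^R\ge a^--o(1)$. Applying (A.5) to $x^R$ gives

$$P(i\notin\mathcal A,\ t_i\le a_i^-)\le P(i\notin B,\ t_i\le cx_i^R)+(a_i^--cx_i^R)_+=o(1).$$

This is the second estimate in (7.2).

### A.5 Derivation of Theorem 4

In case (c), the boundaries $u_i(s^0)$ and $l_i(s^0)$ have means $\pm(\lambda+o(1))\Theta_N$. Each is a sum of $N$ independent bounded terms. By Hoeffding's inequality, they enclose the bias range except with exponentially small probability. A union bound over $i$ proves (c).

In cases (a) and (b), $x_N<1$ for large $N$. By Section 6.1, the size of $B=\mathrm{core}(h_0)$ has the law (8.1). We first find its limits.

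In case (a), $Nx_M\to\lambda(M+\delta-1)$ for fixed $M$, which gives the stated expression. For $M\ge1$, the right side of (8.1) is the probability that a binomial variable with parameters $N$ and $x_M$ equals $M$, multiplied by $(1-x_N)/(1-x_M)\le1$. The binomial tail bound therefore also gives $P(|B|\ge N/2)\to0$.

In case (b), let $M/N\to\alpha\in(0,1)$. Then $M-Nx_M\sim\alpha z\sqrt N$, and Stirling's formula gives

$$N\,P(|B|=M)\to\frac z{\sqrt{2\pi\alpha(1-\alpha)^3}}\exp\Big(-\frac{z^2\alpha}{2(1-\alpha)}\Big).$$

This is the density of $Z^2/(Z^2+z^2)$, so Scheffé's lemma gives convergence in law.

It remains to transfer these limits to $\mathcal A$. Fix $\zeta\in(0,1/2)$ and put $k_0=\lfloor(1-\zeta)N\rfloor$. If $i$ has at most $k_0$ ACTIVE inputs, the means of $l_i$ and $u_i$ have magnitude at most $(1-\zeta)\Theta_N+O(1)$. By Hoeffding's inequality, (3.2) is then an equality up to an error $e_N$ that is exponentially small in $N$.

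Additional ACTIVE inputs, in place of OFF inputs, can only increase $p_i$. Lemma 1 therefore applies with $h^+=h_0$ and $h^-(k)=h_0(\min(k,k_0))-e_N$. The two cores coincide if $|B|\le k_0$ and no $t_i$ lies within $e_N$ of any of $h_0(0),\dots,h_0(N-1)$. Thus

$$P(\mathcal A\ne B)\le P(|B|>k_0)+2N^2e_N .$$

In both cases, the right side vanishes on letting $N\to\infty$ and then $\zeta\to0$. ∎
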